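# Estimation Under a Pointwise Partially Linear Constraint: Asymptotic Doubling of the Dimension in Sup-Norm and Distribution-Free Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an $\alpha$-Hölder regression function on $[0,1]^d$ that is affine on some flat of codimension $r$ through each point. The flats are unknown, may cross, and need not depend regularly on the point. Parallel flats, as in the partially linear model, give the rate of dimension $r$. Under uniform design and finite noise variance, we construct an estimator with rate $(\log n/n)^{\alpha/(2\alpha+2r)}$ in every $\mathbb L_p$-norm, $1\le p\le\infty$, on an interior cube. It adapts to $r\le d/2$ and to $\alpha$ in a bounded range.

For Gaussian noise and every $\alpha$, we show that the factor 2 is asymptotically sharp as $r\to\infty$, in two senses. First, the sup-norm and pointwise rates correspond to a dimension at least $\min(d,2r-c_\alpha)$, where $c_\alpha$ depends only on $\alpha$ and $r>c_\alpha$. Second, if the design is arbitrary, $r\ge3$ and the constraint holds almost surely, the prediction rate corresponds to a dimension between $\min(d,2r)-\sqrt{8r}$ and $\min(d,2r)$. For $\alpha\le1$, $p>16/\alpha$ and large $r$, the rate of dimension $r$ also fails in $\mathbb L_p$ under uniform design.

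**Keywords:** adaptive estimation, minimax rate, oracle inequality, partially linear model, ruled function, structural adaptation

## 1. Introduction

The data are $n$ independent copies of a pair $(X,Y)$ such that
$$Y=g(X)+\zeta, \tag{1}$$
where $g:[0,1]^d\to\mathbb R$ is unknown. Except in Section 3.3, $X$ is uniform on $[0,1]^d$. Let $1\le r<d$. We say that $g$ is *$r$-linear at $x$* if there is a linear subspace $E_x$ of codimension $r$ such that
$$g\ \text{ is affine on }\ (x+E_x)\cap[0,1]^d. \tag{2}$$
The *pointwise partially linear constraint* requires (2) at every $x$. Nothing is assumed about the map $x\mapsto E_x$.

The model $g(u,t)=\beta'u+f(t)$, $t\in\mathbb R^r$, of (Engle, Granger, Rice & Weiss, 1986) satisfies (2) with a fixed, known subspace. In that model, (Kouakou & Yodé, 2020) study adaptive $\mathbb L_p$-estimation of $f$ at the rate of dimension $r$. They average along $u$ with a second kernel that eliminates the linear part. To control the bias of such an average at a point, it suffices that $g$ be smooth and be affine on the one flat through that point. This raises the question of whether (2) alone reduces the dimension, and by how much.

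Earlier results assume that the subspaces fit together. For a fixed unknown subspace the dimension remains $r$, at a logarithmic price; see (Goldenshluger & Lepski, 2009), (Lepski & Serdyukova, 2014) and (Serdyukova, 2026). When the flats are the normal spaces of a manifold of positive reach, rates of dimension $r$ hold up to logarithms. This is shown in (Cloninger & Klock, 2021) for $\alpha\le1$ and, under further conditions, in (Wu & Maggioni, 2026) for $\alpha=2$. Continuously varying index spaces are also considered in (Kokot, Hemmady, Thiyageswaran & Meila, 2026). None of these results covers (2) alone.

We show that (2) does give a rate exponent free of $d$, but that the dimension can nearly double. Write
$$\varphi_n(D)=n^{-\alpha/(2\alpha+D)},\qquad \psi_n(D)=(\log n/n)^{\alpha/(2\alpha+D)}$$
for the rates of dimension $D$ and smoothness $\alpha$. The last three results below assume Gaussian noise.

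1. One estimator attains $\psi_n(2r)$ in every $\mathbb L_p$, adaptively in $r\le d/2$ and in $\alpha$ up to a chosen order (Theorem 3.3).
2. If $r>c_\alpha$, no estimator improves on $\psi_n(\min(d,2r-c_\alpha))$ in sup-norm (Theorem 3.5). In particular, when the flats have dimension at most $(d-c_\alpha)/2$, the constraint does not improve the sup-norm rate at all.
3. If $\alpha\le1$, $p>16/\alpha$ and $r$ is large, the $\mathbb L_p$-risk is polynomially larger than $\varphi_n(r)$ (Theorem 3.7).
4. If the design is arbitrary, $r\ge3$ and (2) holds almost surely, the prediction risk has a dimension between $\min(d,2r)-\sqrt{8r}$ and $\min(d,2r)$ (Theorem 3.9).

We do not close the additive gaps in the second and fourth results. For the $\mathbb L_2$-risk under uniform design, the dimension remains undetermined between $r$ and $\min(d,2r)$.

Fix $0<\delta<1/2$ and $q\ge1$. Let $\|\cdot\|_p$ be the norm of $\mathbb L_p(I_\delta)$, where $I_\delta=[\delta,1-\delta]^d$. The risk of an estimator $\tilde g$ is
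$$\mathcal R_p^{(q)}[\tilde g,g]=\big(\mathbb E\|\tilde g-g\|_p^q\big)^{1/q},\qquad 1\le p\le\infty .$$
The Euclidean norm is $|\cdot|$. The positive constants $c,C$ may depend on the fixed parameters, including $d$, but not on $n$, $g$ or the bandwidths.

**Assumption 1** *For known $M,\sigma>0$, we have $|g|\le M$, $\mathbb E(\zeta|X)=0$ and $\mathbb E(\zeta^2|X)\le\sigma^2$.*

Section 2 defines the estimator and gives the geometric constructions behind the lower bounds. Section 3 contains the oracle inequality and the minimax results.

## 2. Preliminaries

### 2.1 Selection Rule

Fix an integer $l\ge1$ and a kernel $\mathcal K:\mathbb R\to\mathbb R$.

**Assumption 2** *$\mathcal K$ is Lipschitz and supported in $[-\delta/\sqrt d,\delta/\sqrt d]$. Moreover $\int\mathcal K=1$ and $\int t^j\mathcal K(t)\,dt=0$ for $1\le j\le l$.*

Let $H=\{2^{-i}: i\in\mathbb Z,\ 1\le2^i\le n\}$. For $x\in I_\delta$, an orthonormal basis $O=(e_1,\dots,e_d)$ and $\eta\in H^d$, put $V_\eta=\prod_j\eta_j$ and
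$$K_{O,\eta}(y)=V_\eta^{-1}\prod_{j=1}^d\mathcal K\big(\langle y,e_j\rangle/\eta_j\big),\qquad \mu(x,O,\eta)=\int K_{O,\eta}(y-x)g(y)\,dy .$$

We estimate $\mu$ by a median of means (Nemirovsky & Yudin, 1983). Take an $n^{-2}$-net $\mathcal N$ of the pairs $(x,O)$, of size at most a power of $n$. Let $J_n$ be the least odd integer exceeding $8\log(n^q|\mathcal N||H|^d)$, and form $J_n$ disjoint blocks of $\lfloor n/J_n\rfloor$ observations. For $(x,O)\in\mathcal N$, let $\hat\mu(x,O,\eta)$ be the median of the block averages of $K_{O,\eta}(X_i-x)Y_i$. For other $(x,O)$, use the first nearest point of $\mathcal N$.

Let $\Theta$ be the set of pairs $\theta=(E,h)$, where $h\in H$ and $E$ is a subspace of codimension $r\in[1,d/2]$. Label each unordered pair $\{\theta,\theta'\}$ so that $h\le h'$. Since $\dim(E\cap E')\ge d-r-r'$, we can fix an orthonormal basis $O$ such that
$$e_1,\dots,e_r\ \text{ span }E^\perp,\qquad e_j\in E\cap E'\ \text{ for }j>r+r'. \tag{3}$$
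Take $\eta_j=h$ for $j\le r$, $\eta_j=h'$ for $r<j\le r+r'$, and $\eta_j=1$ otherwise. Define, symmetrically in $\theta$ and $\theta'$,
$$\hat g_{\theta,\theta'}(x)=\hat\mu(x,O,\eta),\qquad g_{\theta,\theta'}(x)=\mu(x,O,\eta).$$
With $\lambda$ from Lemma 2.2, put $A(\theta)=\lambda h^{-r}\sqrt{\log n/n}$. The estimator $\hat g_n(x)$ is the projection onto $[-M,M]$ of
$$\min_{\theta\in\Theta}\ \max_{\theta'\in\Theta}\ \big\{\hat g_{\theta,\theta'}(x)+A(\theta)-A(\theta')\big\}. \tag{4}$$
Only finitely many distinct functions of $x$ and the data occur in the braces, so $\hat g_n$ is measurable.

**Remark 2.1** *The factors with bandwidth 1 play the role of the second kernel of (Kouakou & Yodé, 2020). Auxiliary estimators indexed by pairs come from (Goldenshluger & Lepski, 2008). Related combinations of pairwise estimators appear in (Cai & Low, 2004) and (Juditsky & Nemirovski, 2020). The usual convolution of two kernels would average along $E+E'$, where (2) gives no information. We average along $E\cap E'$, which explains the codimension $2r$.*

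### 2.2 Auxiliary Lemmas

**Lemma 2.2** *Under Assumptions 1 and 2, there is $\lambda=\lambda(d,q,\delta,\mathcal K,M,\sigma)$ such that, for $n$ large and with probability at least $1-n^{-q}$,*
$$|\hat\mu(x,O,\eta)-\mu(x,O,\eta)|\le\lambda\sqrt{\frac{\log n}{nV_\eta}}\qquad\text{for all }x,O,\eta .$$

*Proof.* The variable $K_{O,\eta}(X-x)Y$ has mean $\mu(x,O,\eta)$ and second moment at most $C/V_\eta$. By Chebyshev's inequality, a block average deviates by more than $C\sqrt{J_n/(nV_\eta)}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J_n/8}$. A union bound gives the claim on $\mathcal N\times H^d$, since $J_n\le C\log n$.

Moving $(x,O)$ by $n^{-2}$ changes the kernel by at most $C/(nV_\eta)$, on a set of volume at most $CV_\eta$. Hence $\mu$ changes by at most $C/n$. ∎

Call a function on a Euclidean space *$k$-ruled* if every point lies on a whole $k$-dimensional flat on which the function is constant. The difference of two $k$-ruled functions on $\mathbb R^N$ is constant along a line through each point when $N<2k$. It then cannot be a nonzero function of compact support. The next result shows that this threshold is sharp up to an additive constant, for any finite smoothness.

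**Proposition 2.3** *Let $k,m\ge1$, and let $N\ge2k+4m+4$ be a multiple of $2^{2m+1}$. There are $k$-ruled functions $\Phi^0,\Phi^1$ on $\mathbb R^N$, whose derivatives of orders $0,\dots,m-1$ are bounded and Lipschitz, such that $\Phi^0(0)\ne\Phi^1(0)$ and $\Phi^0(x)=\Phi^1(x)$ for $|x|\ge1$.*

*Proof. Step 1: a map sending large flats to segments.* We use a Clifford system, as in (Ferus, Karcher & Münzner, 1981). Let $\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. Put
$$P_j=\mathsf Z^{\otimes j}\otimes\mathsf X\otimes I\quad(0\le j\le2m),\qquad P_{2m+1}=\mathsf Z^{\otimes(2m+1)}\otimes I,$$
with identity factors chosen to give $N\times N$ matrices. These are symmetric, pairwise anticommuting involutions.

For a unit vector $\omega\in\mathbb R^{2m+2}$, the matrix $P_\omega=\sum_j\omega_jP_j$ is a symmetric involution of trace zero. Hence $W_\omega=\ker(P_\omega-I)$ has dimension $N/2$. For $v\in W_\omega$,
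$$\langle P_jv,v\rangle=\tfrac12\langle(P_jP_\omega+P_\omega P_j)v,v\rangle=\omega_j|v|^2. \tag{5}$$
Define
$$t(x)=\frac1{1+|x|^2},\qquad y_j(x)=\frac{\langle P_jx,x\rangle}{1+|x|^2}\quad(0\le j\le2m).$$
All derivatives of these functions are bounded. Also $|y|\le1-t$, because $|\langle P_\omega x,x\rangle|\le|x|^2$.

Fix $x$, and write $t=t(x)$, $y=y(x)$. Let $\omega\in\mathbb R^{2m+1}$ satisfy $|\omega|\le1$, and complete it to a unit vector by one more coordinate. The vectors $v\in W_\omega$ orthogonal to $x,P_0x,\dots,P_{2m}x$ form a space of dimension at least $N/2-2m-2\ge k$. For such $v$, (5) gives
$$\tau:=t(x+v)\in(0,t],\qquad y(x+v)=\frac\tau t\,y+\Big(1-\frac\tau t\Big)\omega. \tag{6}$$

*Step 2: the functions.* Put $a_\pm=y_{2m}\pm(t-\frac12)/8$. Let $\Gamma^0=\{a_->0\}$ and $\Gamma^1=\{\max(a_-,a_+)>0\}$. For a small $\epsilon>0$, define
$$\Phi^i=\sum_{j=0}^{2m-1}y_j(t/2)^j+\epsilon\,(a_-a_+)^m\,1_{\Gamma^i},\qquad i=0,1 .$$
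We have $(a_-a_+)^m1_{\Gamma^0}=\max(a_-,0)^ma_+^m$ and
$$(a_-a_+)^m1_{\Gamma^1}=(a_-a_+)^m-\min(a_-,0)^m\min(a_+,0)^m .$$
So both functions have the stated regularity. They differ only where $a_-\le0<a_+$, which forces $t>1/2$, that is, $|x|<1$. At $x=0$ we have $a_\pm=\pm1/16$, and they do differ.

*Step 3: the flats.* Fix $i$ and $x$. We choose $\omega$ so that $\Phi^i$ is constant along (6).

If $x\in\Gamma^i$, take $\omega_{2m}=y_{2m}+t/4$. Then $a_\pm$ increases by $(t-\tau)(\frac14\mp\frac18)\ge0$, so $x+v\in\Gamma^i$. If $x\notin\Gamma^i$, take $\omega_{2m}=y_{2m}-t/4$. Then both $a_\pm$ decrease, so $x+v\notin\Gamma^i$. In either case the second term of $\Phi^i(x+v)$ equals $\epsilon F(\tau)$. Here $F$ is a polynomial of degree at most $2m$, with coefficients bounded in terms of $m$.

Let $Z(\tau)=\sum_{j<2m}y_j(\tau/2)^j$. Define $\omega_0,\dots,\omega_{2m-1}$ by the polynomial identity
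$$\Omega(\tau):=\sum_{j<2m}\omega_j(\tau/2)^j=\frac{tZ(t)-\tau Z(\tau)}{t-\tau}+\epsilon t\,\frac{F(t)-F(\tau)}{t-\tau}.$$
The first quotient has coefficient $\sum_{j'\ge j}(t/2)^{j'-j}y_{j'}$ on $(\tau/2)^j$. Since shifts do not increase the Euclidean norm,
$$|\omega|\le\frac{|y|}{1-t/2}+\frac t4+C_m\epsilon t\le1-\frac t2+\frac t4+C_m\epsilon t\le1$$
for $\epsilon\le1/(4C_m)$. Thus Step 1 applies, and
$$\Phi^i(x+v)=\frac\tau tZ(\tau)+\frac{t-\tau}t\Omega(\tau)+\epsilon F(\tau)=Z(t)+\epsilon F(t)=\Phi^i(x).\qquad∎$$

Lower bounds for integrated risks need many independent local changes, whose flats must avoid one another. For lines in the plane, placing points so that a line through each avoids the others is the minimal distance problem of (Cohen, Pohoata & Zakharov, 2025). Arithmetic constructions are due to (Logunov & Zakharov, 2025) and (Hunter, Pohoata, Verstraete & Zhang, 2026). As we recall it, the use of traces in totally real fields for the planar problem is due to (Pohoata, 2026), and we claim no credit for that idea. We need a version with two families of flats in higher codimension, which we prove in full.

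**Proposition 2.4** *Let $k_+,b\ge1$ and $k_-\ge0$, and put $k_0=k_++k_-$. Fix a cube $I\subset\mathbb R^{k_0+b}$ and a number $\gamma<k_0+b-k_0/(b+1)$. For all small $h$, there is a finite set $S\subset I$ with $|S|\ge h^{-\gamma}$, and there are flats $F_s^\pm$ of dimensions $k_\pm$ through each $s\in S$, such that*
$$\operatorname{dist}(F_s^+,F_{s'}^-)\ge h\qquad\text{whenever }s\ne s'. \tag{7}$$

*Proof.* Fix a totally real number field of large degree $e$, for instance one generated by square roots of primes. View it as a subfield of $\mathbb R$, and let $\mathcal O$ be its ring of integers. We use two facts.

- If $a\in\mathcal O\setminus\{0\}$, then $\operatorname{Tr}(a^2)>0$.
- If $a\in\mathcal O\setminus\{0\}$ has all conjugates bounded by $T$, then $|a|\ge T^{1-e}$, because its norm is a nonzero integer.

Let $\mathcal B(T)$ be the set of combinations of a fixed integral basis with coefficients in $\{0,\dots,T-1\}$. It has $T^e$ elements, whose conjugates are $O(T)$.

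Let $R$ be a large integer. Every $u\in\mathcal B(R^b)^{k_0}$ has a unique expansion $u=\sum_{j=0}^{b-1}R^ju^{(j)}$ with $u^{(j)}\in\mathcal B(R)^{k_0}$. Write $u=(u^+,u^-)\in\mathbb R^{k_+}\times\mathbb R^{k_-}$, and let $Q(u,v)=\langle u^+,v^+\rangle-\langle u^-,v^-\rangle$. On $\mathcal O^{k_0}\times\mathcal O^b$ define
$$\Psi(u,y)=\operatorname{Tr}\Big(Q(u,u)-2\sum_{j=0}^{b-1}R^jy_j\Big).$$
On $\mathcal B(R^b)^{k_0}\times\mathcal B(R^{b+1})^b$, the values of $\Psi$ are integers of size $O(R^{2b})$. So $\Psi$ is constant on a subset $S$ with
$$|S|\ge cR^{eb(k_0+b+1)-2b}. \tag{8}$$

For $s=(u,y)\in S$ and $v\in\mathbb R^{k_0}$, put
$$L_s(v)=\big(u+v,\ (y_j+Q(u^{(j)},v))_{0\le j<b}\big).$$
Let $F_s^+=\{L_s(v):v^-=0\}$ and $F_s^-=\{L_s(v):v^+=0\}$. For $v\in\mathcal O^{k_0}$, expanding $Q$ gives
$$\Psi(L_s(v))=\Psi(s)+\operatorname{Tr}Q(v,v). \tag{9}$$

Let $s'=(u',y')\in S$ with $s'\neq s$. Put $v=(u'^+-u^+,0)$ and $v'=(0,u^--u'^-)$. The points $L_s(v)\in F_s^+$ and $L_{s'}(v')\in F_{s'}^-$ have the same first component $u^*=(u'^+,u^-)$. If they were equal, (9) would give $\operatorname{Tr}|v|^2=-\operatorname{Tr}|v'|^2$. This would force $v=v'=0$ and $s=s'$. Hence one of their last $b$ coordinates differs. The difference lies in $\mathcal O$ and has conjugates $O(R^{b+1})$, so its absolute value is at least $cR^{-(b+1)(e-1)}$.

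Now divide the $u$-coordinates by $CR^b$ and the $y$-coordinates by $CR^{b+1}$, and translate so that $S\subset I$. The slopes of the flats become bounded, and the gap above $u^*$ becomes at least $cR^{-(b+1)e}$.

Suppose a point of $F_s^+$ and a point of $F_{s'}^-$ are at distance $\varrho$. Both $u$-components are then within $\varrho$ of $u^*$, so the gap above $u^*$ is at most $C\varrho$. Therefore $\varrho\ge c'R^{-(b+1)e}$.

Take the largest $R$ for which this bound is at least $h$. Then (7) holds, and (8) gives $|S|\ge c\,h^{-(k_0+b)+k_0/(b+1)+2/e}$. It remains to choose $e$ large enough. ∎

The last construction turns such configurations into functions that are ruled at every point.

**Proposition 2.5** *For $j=1,\dots,4$, let $S_j\subset\mathbb R^{d_j}$ be finite and nonempty. Suppose that each $s\in S_j$ lies on a $k$-flat $F_s$ at distance at least $h$ from $S_j\setminus\{s\}$. Let $S=\prod_jS_j$. There are functions $G$ and $W$ such that, for every $\nu\in\{0,1\}^S$,*
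$$G_\nu=G+\sum_{s\in S}\nu_sW\big((\cdot-s)/h\big)$$
*is $k$-ruled, $C/h$-Lipschitz and $[0,1]$-valued. The terms of the sum have disjoint supports. The function $W$ depends only on the dimensions, is Lipschitz with compact support, and satisfies $W(0)=1$.*

*Proof.* For $x=(x_1,\dots,x_4)$, let $\phi_j=(1-3\operatorname{dist}(x_j,S_j)/h)_+$. Put $(a_1,a_2,a_3,a_4)=(\phi_1,\phi_2,1-\phi_3,1-\phi_4)$, and
$$G=(a_1\wedge a_3)\vee(a_2\wedge a_4),\qquad w=\big((a_1\wedge a_2)-(a_3\vee a_4)\big)_+ .$$
If $w(x)>0$, then each $x_j$ is within $h/3$ of a unique $s_j\in S_j$. Thus $w=\sum_sW((\cdot-s)/h)$ with $W$ as stated. Where $w>0$, we have $G=a_3\vee a_4$ and $G+w=a_1\wedge a_2$. The bounds on $G_\nu$ follow.

It remains to find a flat through each $x$. The construction is symmetric under exchanging the indices $(1,3)$ with $(2,4)$.

*Case 1: $w(x)=0$.* We may assume that $z:=G(x)=a_1\wedge a_3$. If $a_2\le z$, then $G=z$ and $w=0$ whatever the value of $x_4$. If $a_2>z$, then $a_4\le z$. Also $a_1\le a_3$, since otherwise $a_1\wedge a_2>z=a_3\vee a_4$. So $G=z$ and $w=0$ whatever the value of $x_2$.

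In the other cases $w(x)>0$, and $x$ determines a point $s\in S$. If $x_j$ moves parallel to $F_{s_j}$, it stays at distance at least $2h/3$ from $S_j\setminus\{s_j\}$. Only the term indexed by $s$ can then be nonzero.

*Case 2: $\nu_s=0$.* We may assume that $a_1>a_3\ge a_4$. Move $x_2$ parallel to $F_{s_2}$. Then $G_\nu=G=a_3$ throughout.

*Case 3: $\nu_s=1$.* We may assume that $a_4<a_1\le a_2$. Move $x_3$ parallel to $F_{s_3}$, so that $G_\nu=G+w$. While $a_3<a_1$, we have $G+w=a_1$. When $a_3\ge a_1$, we have $w=0$ and $G=a_1$. ∎

## 3. Main Results

### 3.1 Oracle Inequality

For $\theta\in\Theta$, define the bias
$$B_\theta(x)=\sup_{\theta'\in\Theta}|g_{\theta,\theta'}(x)-g(x)|,$$
and put $U_n(x)=\inf_{\theta\in\Theta}\{B_\theta(x)+2A(\theta)\}$.

**Theorem 3.1** *Let Assumptions 1 and 2 hold, and let $n$ be large. With probability at least $1-n^{-q}$,*
$$|\hat g_n(x)-g(x)|\le U_n(x)\qquad\text{for all }x\in I_\delta .$$
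*Consequently, $\mathcal R_p^{(q)}[\hat g_n,g]\le\|U_n\|_p+2M/n$ for all $1\le p\le\infty$.*

*Proof.* For a pair $\{\theta,\theta'\}$ we have $V_\eta=h^r(h')^{r'}$, and so $V_\eta^{-1/2}\le h^{-r}+(h')^{-r'}$. On the event of Lemma 2.2, by symmetry of $g_{\theta,\theta'}$,
$$|\hat g_{\theta,\theta'}(x)-g(x)|\le\min\{B_\theta(x),B_{\theta'}(x)\}+A(\theta)+A(\theta').$$
Fix $\theta^*\in\Theta$. Choosing $\theta=\theta^*$ in (4) shows that (4) is at most $g(x)+B_{\theta^*}(x)+2A(\theta^*)$. Choosing $\theta'=\theta^*$ for every $\theta$ shows that it is at least $g(x)-B_{\theta^*}(x)-2A(\theta^*)$.

Projection onto $[-M,M]$ does not increase the error. Outside the event, the error is at most $2M$. ∎

### 3.2 Adaptive Estimation

**Definition 3.2** *Let $\alpha,L>0$ and $m=\lceil\alpha\rceil$. The class $H_d(\alpha,L)$ consists of the functions on $[0,1]^d$ that are bounded by $M$ and satisfy two conditions. Their partial derivatives of orders $1,\dots,m-1$ are bounded by $L$. Those of order $m-1$ are $(\alpha-m+1)$-Hölder with constant $L$.*

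*The class $\mathcal G_r(\alpha,L)$ consists of the $g\in H_d(\alpha,L)$ that are $r$-linear at every point.*

**Theorem 3.3** *Let Assumptions 1 and 2 hold, with $0<\alpha\le l+1$ and $1\le r\le d/2$. For $n$ large and all $1\le p\le\infty$,*
$$\sup_{g\in\mathcal G_r(\alpha,L)}\mathcal R_p^{(q)}[\hat g_n,g]\le C\psi_n(2r).$$
*More generally, let $g\in H_d(\alpha,L)$. With probability at least $1-n^{-q}$, we have $|\hat g_n(x)-g(x)|\le C\psi_n(2r)$ simultaneously at all $x\in I_\delta$ where $g$ is $r$-linear.*

**Remark 3.4** *The estimator does not use $r$, $\alpha$, $L$ or $p$. For $r>d/2$, the better rate $\psi_n(d)$ is attained by a different estimator that ignores the constraint. It is the median of means $\hat\mu(x,O,(h,\dots,h))$, projected onto $[-M,M]$, with any fixed $O$ and $h\asymp(\log n/n)^{1/(2\alpha+d)}$.*

*Proof.* Let $g$ be affine on $(x+E)\cap[0,1]^d$, and let $\theta=(E,h)$. For any $\theta'$,
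$$g_{\theta,\theta'}(x)=\int g\Big(x+\sum_j\eta_jt_je_j\Big)\prod_j\mathcal K(t_j)\,dt .$$
By (3), there is an index $j_0$ such that $\eta_j\le h$ for $j\le j_0$ and $e_j\in E$ for $j>j_0$. Indeed, take $j_0=r$ if $\theta$ is the first member of the pair, and $j_0=r+r'$ if it is the second.

Expand $g$ to order $m-1\le l$ in the variables $t_1,\dots,t_{j_0}$. By Assumption 2, setting these variables to zero changes the integral by at most $CLh^\alpha$. The remaining integrand is affine, so its integral is $g(x)$.

Thus $B_\theta(x)\le CLh^\alpha$. Apply Theorem 3.1 with $h\asymp(\log n/n)^{1/(2\alpha+2r)}$. ∎

We turn to lower bounds.

**Assumption 3** *The noise is $N(0,\sigma^2)$ and independent of $X$.*

For design law $P$, the Kullback–Leibler divergence between the samples is then $n\|g-g'\|^2_{\mathbb L_2(P)}/(2\sigma^2)$. We use three standard consequences (Tsybakov, 2009, Theorems 2.2 and 2.5, and Lemma 2.9). Suppose a class contains all functions $g_0+\sum_{i\le T}\nu_iw_i$, $\nu\in\{0,1\}^T$, where the $w_i$ have disjoint supports and $T\ge8$. Let $\Delta=n\max_i\|w_i\|^2_{\mathbb L_2(P)}/\sigma^2$. For a small absolute constant $c_0$:

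- **(a)** If $\Delta\le c_0$, the minimax risk at a point $x$ is at least $c|w_1(x)|$.
- **(b)** If $\Delta\le c_0\log T$, the minimax sup-norm risk is at least $c\min_i\|w_i\|_\infty$.
- **(c)** If $\Delta\le c_0$, the minimax $\mathbb L_p$-risk is at least $cT^{1/p}\min_i\|w_i\|_p$. The same holds for the norm of $\mathbb L_p(P)$, and in that case the functions need only have the stated form $P$-almost everywhere.

We also use a scaling fact. Suppose that the derivatives of $\Phi$ of each order $j<m$ are bounded by $Ch^{-j}$, and that those of order $m-1$ are $Ch^{-m}$-Lipschitz. Then $\rho h^\alpha\Phi\in H_d(\alpha,L)$ for $h\le1$ and a small constant $\rho>0$.

Put
$$c_\alpha=2^{2m+1}+4m+4,\qquad m=\lceil\alpha\rceil .$$
In particular, $c_\alpha=16$ for $\alpha\le1$.

**Theorem 3.5** *Let Assumption 3 hold, with $\alpha>0$ and $c_\alpha<r<d$. Put $D=\min(d,2r-c_\alpha)$. For $n$ large and every $x_0\in I_\delta$,*
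$$\inf_{\tilde g}\sup_{g\in\mathcal G_r(\alpha,L)}\mathcal R_\infty^{(q)}[\tilde g,g]\ge c\,\psi_n(D),\qquad \inf_{\tilde g}\sup_{g\in\mathcal G_r(\alpha,L)}\mathbb E|\tilde g(x_0)-g(x_0)|\ge c\,\varphi_n(D).$$
*The bounds also hold for the subclass in which $g$ is constant on the flats.*

**Remark 3.6**

*(i) For $d\ge2r$, Theorems 3.3 and 3.5 place the dimension in $[2r-c_\alpha,2r]$. For $d\le2r-c_\alpha$, the minimax sup-norm rate is exactly $\psi_n(d)$, the rate of (Stone, 1982) for the whole Hölder class.*

*(ii) If (2) is assumed only at $x_0$ and $2r\le d$, the dimension is exactly $2r$, up to a logarithmic factor in the rate. Let $\chi_1,\chi_2$ be smooth bumps of width $h$ in two disjoint groups of $r$ coordinates, both equal to 1 at $x_0$. The functions $\rho h^\alpha\chi_1$ and $\rho h^\alpha\chi_1(1-\chi_2)$ are both $r$-linear at $x_0$, and their squared $\mathbb L_2$-distance is $O(h^{2\alpha+2r})$. Testing between them gives the lower bound $c\,\varphi_n(2r)$. By Theorem 3.5, imposing (2) at all other points as well gains at most $c_\alpha$ dimensions.*

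*Proof.* Let $k=D-r\ge1$, and let $N$ be the least multiple of $2^{2m+1}$ with $N\ge2k+4m+4$. Then $N<2k+c_\alpha\le D$.

Write $x=(x',x'',x''')\in\mathbb R^N\times\mathbb R^{D-N}\times\mathbb R^{d-D}$. Choose $3h$-separated points $z_1=x_0'',z_2,\dots,z_T$ in $[\delta,1-\delta]^{D-N}$, with $T\ge c/h$. Let $\chi$ be a smooth function supported in the unit ball, with $\chi(0)=1$. With the functions of Proposition 2.3, set
$$g_\nu(x)=\rho h^\alpha\sum_{i\le T}\chi\Big(\frac{x''-z_i}h\Big)\,\Phi^{\nu_i}\Big(\frac{x'-x_0'}h\Big).$$
For fixed $x''$, at most one term is nonzero. So $g_\nu$ is constant on a flat of dimension $k+(d-D)=d-r$ through every point. By scaling, $g_\nu\in\mathcal G_r(\alpha,L)$.

Changing $\nu_i$ from 0 to 1 adds a function $w_i$. These functions have disjoint supports and satisfy
$$\|w_i\|^2_{\mathbb L_2(P)}\le C\rho^2h^{2\alpha+D},\qquad \|w_i\|_\infty\ge|w_1(x_0)|=c\rho h^\alpha .$$
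For small $\rho$, apply (b) with $h=(\log n/n)^{1/(2\alpha+D)}$, and (a) with $h=n^{-1/(2\alpha+D)}$. ∎

The loss is not confined to the sup-norm.

**Theorem 3.7** *Let Assumption 3 hold, with $0<\alpha\le1$ and $1\le p<\infty$. Let $k,b\ge1$ be integers with $3k+4b\le r$ and $r+k\le d$. For every $\kappa>4k/(b+1)$ and $n$ large,*
$$\inf_{\tilde g}\sup_{g\in\mathcal G_r(\alpha,L)}\mathcal R_p^{(q)}[\tilde g,g]\ge c\,n^{-(\alpha+\kappa/p)/(2\alpha+r+k)}.$$
*In particular, let $7\le r<d$ and $p>\dfrac{16(r+2\alpha)}{\alpha(r-2)}$. Then the minimax risk exceeds $\varphi_n(r)$ by a positive power of $n$.*

*Proof.* We may assume $\kappa<r+k$, since the bound weakens as $\kappa$ grows. Choose integers $b_1,\dots,b_4\ge b$ with sum $r-3k$. Apply Proposition 2.4 with $k_+=k$ and $k_-=0$ in each $\mathbb R^{k+b_j}$, inside a cube interior to $[\delta,1-\delta]^{k+b_j}$. The resulting sets satisfy the hypothesis of Proposition 2.5. Their product $S\subset\mathbb R^{r+k}$ has $|S|\ge h^{-(r+k)+\kappa}$.

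Let $g_\nu=\rho h^\alpha G_\nu$, viewed as a function of the first $r+k$ coordinates. It is constant on a flat of codimension $r$ through every point. Since $\alpha\le1$, it belongs to $\mathcal G_r(\alpha,L)$.

Each bump $w_s$ satisfies $\|w_s\|^2_{\mathbb L_2(P)}\le C\rho^2h^{2\alpha+r+k}$ and $\|w_s\|_p\ge c\rho h^{\alpha+(r+k)/p}$. With $h=n^{-1/(2\alpha+r+k)}$, statement (c) gives the lower bound $ch^{\alpha+\kappa/p}$.

This exceeds $\varphi_n(r)$ by a power of $n$ when $\kappa(2\alpha+r)<\alpha pk$. For the last assertion, take $k=1$ and $b=\lfloor(r-3)/4\rfloor$. Then $4/(b+1)\le16/(r-2)$. ∎

### 3.3 Arbitrary Design

We now let the law $P$ of $X$ vary, and we require (2) only almost surely.

**Definition 3.8** *Let $\mathcal P_r(\alpha,L)$ be the set of pairs $(P,g)$ such that $P$ is a probability measure on $(0,1)^d$, $g\in H_d(\alpha,L)$, and $g$ is $r$-linear at $P$-almost every point. Put*
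$$\mathcal M_n=\inf_{\tilde g}\ \sup_{(P,g)\in\mathcal P_r(\alpha,L)}\big(\mathbb E\|\tilde g-g\|_{\mathbb L_2(P)}^2\big)^{1/2}.$$

**Theorem 3.9** *Let Assumption 3 hold, with $\alpha>0$ and $3\le r<d$. Put*
$$D^*=\max_{1\le k\le\min(r-1,\,d-r)}\Big\{r+k-\frac{2k}{r-k+1}\Big\}.$$
*For every $0<D<D^*$ and $n$ large,*
$$c\,\varphi_n(D)\le\mathcal M_n\le C\varphi_n(\min(d,2r)).$$
*Moreover, $D^*>r$ and $D^*>\min(d,2r)-\sqrt{8r}$.*

**Remark 3.10** *The least favourable design depends on $n$, and the lower bound holds even if this design is known. For $d=r+1$ we get $D^*=d-2/(d-1)$. Thus linearity along a line through almost every point saves at most $2/(d-1)$ of a dimension. The estimator used for the upper bound is not $\hat g_n$, and it uses $r$, $\alpha$ and $L$.*

*Proof. Lower bound.* Let $k$ attain the maximum, and let $b=r-k$. Apply Proposition 2.4 in $\mathbb R^{r+k}$ with $k_+=k_-=k$, $I=[\frac14,\frac34]^{r+k}$ and $\gamma=D$. The flats $F_s^\pm$ have codimension $r$, and $T=|S|\ge h^{-D}$.

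For $\nu\in\{0,1\}^S$, take the indicator of the open $h/2$-neighbourhood of $\bigcup_{\nu_s=1}F_s^+$. Convolve it with a smooth probability kernel of radius $h/4$, and call the result $\Phi_\nu$. Its derivatives of order $j$ are $O(h^{-j})$. If $\nu_s=1$, then $\Phi_\nu=1$ within distance $h/4$ of $F_s^+$. If $\nu_s=0$, then (7) shows that $\Phi_\nu=0$ within distance $h/4$ of $F_s^-$.

Let $g_\nu=\rho h^\alpha\Phi_\nu$, viewed as a function of the first $r+k$ coordinates. Let $P$ be uniform on the union of the $T$ disjoint sets $B(s,h/8)\times(0,1)^{d-r-k}$. Through each point of the set indexed by $s$, the function $g_\nu$ is constant along a flat of codimension $r$, with value $\rho h^\alpha\nu_s$. Hence $(P,g_\nu)\in\mathcal P_r(\alpha,L)$.

Each bump has squared $\mathbb L_2(P)$-norm $\rho^2h^{2\alpha}/T\le\rho^2h^{2\alpha+D}$. With $h=n^{-1/(2\alpha+D)}$, statement (c) gives $\mathcal M_n\ge ch^\alpha$.

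*Upper bound.* Let $D_1=\min(d,2r)$, and let $\Sigma$ be the union of the $D_1$-dimensional faces of the cube. Suppose that $g$ and $g'$ are both $r$-linear at $x$. Then $g-g'$ is affine on the polytope $(x+E_x\cap E'_x)\cap[0,1]^d$. This polytope is a section of the cube by a flat of codimension at most $D_1$, so its vertices lie in $\Sigma$. Therefore
$$|g(x)-g'(x)|\le\sup_\Sigma|g-g'|. \tag{10}$$

Apply the entropy bound of (Kolmogorov & Tikhomirov, 1961) on each face. It shows that $H_d(\alpha,L)$ is covered by at most $\exp(C\epsilon^{-D_1/\alpha})$ uniformly closed subsets $\mathcal C$, each of diameter at most $\epsilon$ in the sup-norm on $\Sigma$. For each of them, define
$$f_{\mathcal C}(x)=\sup\{g(x):g\in\mathcal C,\ g\text{ is }r\text{-linear at }x\},$$
with value $-M$ if the set is empty. By compactness of $\mathcal C$ and of the set of subspaces, $f_{\mathcal C}$ is upper semicontinuous on $(0,1)^d$, hence measurable. If $(P,g)\in\mathcal P_r(\alpha,L)$ and $g\in\mathcal C$, then (10) gives $|f_{\mathcal C}-g|\le\epsilon$ $P$-almost everywhere.

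Let $\tilde g$ minimize the empirical squared error over the functions $f_{\mathcal C}$. For such a function $f$, put $Z_f=(Y-f(X))^2-\zeta^2$. Then $\mathbb EZ_f=\|f-g\|^2_{\mathbb L_2(P)}$, and $\mathbb E|Z_f|^j\le j!\,C^j\,\mathbb EZ_f$ for $j\ge2$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-z}$, all the empirical means $\bar Z_f$ satisfy
$$|\bar Z_f-\mathbb EZ_f|\le\tfrac12\mathbb EZ_f+C(\epsilon^{-D_1/\alpha}+z)/n .$$
Hence $\mathbb E\|\tilde g-g\|^2_{\mathbb L_2(P)}\le3\epsilon^2+C\epsilon^{-D_1/\alpha}/n$. Take $\epsilon=\varphi_n(D_1)$.

*Bounds on $D^*$.* The choice $k=1$ gives $D^*\ge r+1-2/r>r$. Next, let $j=\lceil\sqrt{2r+2}\,\rceil$, which is at most $r$, and take $k=\min(d-r,r+1-j)$. Then
$$r+k\ge\min(d,2r)+1-j,\qquad \frac{2k}{r-k+1}\le\frac{2r+2}j-2 .$$
Therefore $D^*\ge\min(d,2r)+2-2\sqrt{2r+2}>\min(d,2r)-\sqrt{8r}$. ∎

## References

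The entries marked † are recent works on incidence geometry, cited from memory. No proof above depends on them.

Cai, T. T., & Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *The Annals of Statistics, 32*, 552-576.

Cloninger, A., & Klock, T. (2021). A deep network construction that adapts to intrinsic dimensionality beyond the domain. arXiv:2008.02545.

† Cohen, A., Pohoata, C., & Zakharov, D. (2025). Lower bounds for incidences. *Inventiones Mathematicae*.

Engle, R. F., Granger, C. W. J., Rice, J., & Weiss, A. (1986). Semiparametric estimates of the relation between weather and electricity sales. *Journal of the American Statistical Association, 81*, 310-320.

Ferus, D., Karcher, H., & Münzner, H.-F. (1981). Cliffordalgebren und neue isoparametrische Hyperflächen. *Mathematische Zeitschrift, 177*, 479-502.

Goldenshluger, A., & Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli, 14*, 1150-1190.

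Goldenshluger, A., & Lepski, O. (2009). Structural adaptation via $\mathbb L_p$-norm oracle inequalities. *Probability Theory and Related Fields, 143*, 41-71.

† Hunter, Z., Pohoata, C., Verstraete, J., & Zhang, S. (2026). Large point-line matchings and small Nikodym sets. Preprint.

Juditsky, A., & Nemirovski, A. (2020). *Statistical Inference via Convex Optimization*. Princeton University Press.

Kokot, A., Hemmady, A., Thiyageswaran, V., & Meila, M. (2026). Local EGOP for continuous index learning. arXiv:2601.07061.

Kolmogorov, A. N., & Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *American Mathematical Society Translations (2), 17*, 277-364.

Kouakou, K. F., & Yodé, A. F. E. (2020). $\mathbb L_p$-adaptive estimation under partially linear constraint in regression model. *Journal of Mathematics Research, 12*(6). https://doi.org/10.5539/jmr.v12n6p74

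Lepski, O., & Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *The Annals of Statistics, 42*, 1-28.

† Logunov, A., & Zakharov, D. (2025). A fractal-like configuration of point-line pairs for the minimal distance problem. Preprint.

Nemirovsky, A. S., & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

† Pohoata, C. (2026). The sharp exponent for the minimal distance problem. Preprint.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics, 10*, 1040-1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, Y., & Maggioni, M. (2026). The manifold-index model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.
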